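# A SHORT ANALYSIS OF ACCELERATED BLOCK-COORDINATE RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Wright's theorem that proximal block-coordinate relaxation with reduced-Newton acceleration identifies the active manifold and then converges at the rate of Newton's method. His global convergence and identification theorems are obtained along the way. One inequality controls the proximal steps, identification is established one block at a time, and acceptance of the Newton step follows from a comparison of objective gaps. The rate is Q-superlinear for $C^2$ data, and Q-quadratic under the Newton estimate on which the original proof relies. An example shows that $C^2$ smoothness alone does not give a quadratic rate.

**Key words.** block coordinate relaxation, partial smoothness, manifold identification, reduced Newton method

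**AMS subject classifications.** 49K40, 49M27, 90C31

## 1. Introduction.

We consider the problem

$$\min_{x\in\mathbf R^n}\ \phi_\tau(x):=f(x)+\tau P(x),\qquad P(x)=\sum_{q\in Q}P_q(x_{[q]}).\tag{1.1}$$

Here $f$ is continuously differentiable, $\tau>0$, the blocks $x_{[q]}$ partition $x$, and the functions $P_q$ are closed, proper, and convex, possibly taking the value $+\infty$. The Euclidean norm is written $|\cdot|$.

Given a point $x$, a relaxation set $Q'\subset Q$, and a parameter $\mu>0$, the method of Wright [12] solves

$$\min_d\ \sum_{q\in Q'}\left[\nabla_{[q]}f(x)^Td_{[q]}+\tau P_q(x_{[q]}+d_{[q]})\right]+\frac\mu2|d|^2.\tag{1.2}$$

The unique solution vanishes on the blocks outside $Q'$ and satisfies

$$-\nabla_{[q]}f(x)-\mu d_{[q]}\in\tau\partial P_q(x_{[q]}+d_{[q]}),\qquad q\in Q'.\tag{1.3}$$

The relaxation sets $Q_k$ must cover all blocks within some fixed number $T$ of iterations:

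$$Q_k\cup Q_{k+1}\cup\dots\cup Q_{k+T-1}=Q\qquad\text{for all }k\ge0.\tag{1.4}$$

Each proximal step may be followed by a Newton step on a manifold along which $P$ is smooth.

The main theorem of [12], Theorem 3.7, asserts that iterates converging to a strong critical point eventually lie on its active manifold and converge Q-quadratically. We prove it as Theorem 3.4 below, needing only an accumulation point in place of a limit. We also prove Theorems 3.4–3.6 of [12]. Only calculus and textbook convex analysis are used.

The published statement needs one correction. It assumes $C^2$ data, whereas its proof invokes quadratic convergence of Newton's method on the manifold [12, (3.19)]. That estimate needs more smoothness, such as a Lipschitz reduced Hessian, and the conclusion can fail without it (Subsection 4.1). We prove the quadratic rate under exactly that estimate, and a superlinear rate without it. We also state explicitly, as (A1) and (A2), two conventions about the choice of manifolds that are used in the proofs in [12].

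### 1.1. Related Work.

Partial smoothness is due to Lewis [7]. The analysis in [12] cites the identification theorem of Hare and Lewis [4, Theorem 5.3], which was developed further in [8, 2]. Wu, Lee, and Xie [13, Lemma 3.5] recently gave a brief proof of that theorem. The proof of our Lemma 2.2 is their argument in the convex case, with a nearest point in place of their graph coordinates. We include it for completeness and claim no novelty for it.

The shortest earlier route to the main theorem that we know is thus the argument of [12], with [13] substituted for [4]. We simplify that route in three places.

- The three proofs by contradiction that control $d$ and $\mu$ [12, Lemmas 3.1–3.3] are replaced by one direct lemma.
- In [12], subgradient estimates are carried to the end of a cycle, so that identification can be applied to all of $\phi_\tau$. We apply it to a single $P_q$ at the moment when block $q$ is relaxed, so no estimate has to be carried along.
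- In [12, (3.14)–(3.29)], the Newton step is compared with the proximal step, its decrease is estimated, and a case distinction uses $\gamma<1/2$. We compare each objective value with $\phi_\tau(x^*)$ instead. Both acceptance tests then follow from one display, for any $\gamma>0$. Growth off the manifold [12, Theorem 2.5] is not needed.

These ingredients have precedents. Inequality (3.3) is a form of the firm nonexpansiveness of Moreau's proximal map [9]. Coordinatewise identification, for regularizers that separate into scalar terms, appears in Nutini, Laradji, and Schmidt [10] and Klopfenstein et al. [5]. The eventual acceptance of superlinear steps is a classical theme in smooth optimization; see, for example, Facchinei [3].

Bareilles, Iutzeler, and Malick [1] analyze Newton acceleration of full proximal gradient steps, also starting from an accumulation point, by means of the implicit function theorem. Lee [6] treats inexact full steps, using [12, Lemma 3.2], and mentions an extension to blockwise subproblem solvers.

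### 1.2. Outline.

Section 2 gives the definitions and two facts about the objective near a solution. Section 3 states and analyzes the algorithm. Section 4, on which no earlier proof depends, examines the hypotheses.

## 2. Optimality Conditions and Active Manifolds.

We use the following facts about a closed proper convex function $h$ [11, Sections 6, 23, 24]. The graph of $\partial h$ is closed. The points where $\partial h$ is nonempty are dense in the domain of $h$. Finally, $\partial h$ is *monotone*: $(g-g')^T(z-z')\ge0$ whenever $g\in\partial h(z)$ and $g'\in\partial h(z')$.

### 2.1. Criticality and Nondegeneracy.

Throughout, put $g^*:=-\nabla f(x^*)$. The set $\partial P(x)$ is the product of the sets $\partial P_q(x_{[q]})$. We call $x^*$ *critical* if $g^*\in\tau\partial P(x^*)$, and *nondegenerate* if

$$g^*_{[q]}\in\operatorname{ri}\,\tau\partial P_q(x^*_{[q]})\qquad\text{for all }q\in Q,\tag{2.1}$$

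where ri denotes relative interior.

### 2.2. Manifolds and Partial Smoothness.

A set $\mathcal M$ is a *manifold about* $\bar z\in\mathcal M$ if it coincides near $\bar z$ with the zero set of a $C^2$ map $F$ for which $\nabla F(\bar z)$ has independent columns. These columns span the normal space $N_{\mathcal M}(\bar z)$.

**Definition 2.1** (Lewis [7]). *Let $\mathcal M$ be a manifold about $\bar z$. A closed proper convex function $h$ is* partly smooth *at $\bar z$ relative to $\mathcal M$ if*

(i) *$h|_{\mathcal M}$ is $C^2$ near $\bar z$;*

(ii) *$\partial h$ is nonempty on $\mathcal M$ near $\bar z$;*

(iii) *the subspace parallel to the affine hull of $\partial h(\bar z)$ is $N_{\mathcal M}(\bar z)$;*

(iv) *whenever $p^l\to\bar z$ in $\mathcal M$, each element of $\partial h(\bar z)$ is a limit of vectors $s^l\in\partial h(p^l)$.*

The remaining requirements of [7], regularity and outer semicontinuity, are automatic for convex $h$.

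**Lemma 2.2** ([4, 13]). *Let $h$ be as in Definition 2.1, and let $\bar g\in\operatorname{ri}\partial h(\bar z)$. There is $\epsilon>0$ such that*

$$g\in\partial h(z),\quad|z-\bar z|<\epsilon,\quad|g-\bar g|<\epsilon\qquad\Longrightarrow\qquad z\in\mathcal M.$$

*Proof.* Otherwise there are $z^l\notin\mathcal M$ and $g^l\in\partial h(z^l)$ with $(z^l,g^l)\to(\bar z,\bar g)$. Since $\mathcal M$ is closed near $\bar z$, for large $l$ the point $z^l$ has a nearest point $p^l\in\mathcal M$, and $p^l\to\bar z$. By the Lagrange multiplier rule, $u^l:=(z^l-p^l)/|z^l-p^l|$ lies in the range of $\nabla F(p^l)$. Pass to a subsequence along which $u^l\to u$. Since $\nabla F$ is continuous and has full column rank at $\bar z$, the unit vector $u$ lies in $N_{\mathcal M}(\bar z)$.

By (iii), $\bar g+tu\in\partial h(\bar z)$ for some $t>0$. By (iv), there are $s^l\in\partial h(p^l)$ with $s^l\to\bar g+tu$. Monotonicity gives $0\le(g^l-s^l)^Tu^l\to-t$, a contradiction. □

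### 2.3. Second-Order Conditions.

Suppose each $P_q$ is partly smooth at $x^*_{[q]}$ relative to $\mathcal M_q$, and put $\mathcal M:=\prod_q\mathcal M_q$. We call $x^*$ a *strong critical point* if it is nondegenerate and, for some $c>0$, the objective gap satisfies

$$e(z):=\phi_\tau(z)-\phi_\tau(x^*)\ge c|z-x^*|^2\qquad\text{for }z\in\mathcal M\text{ near }x^*.\tag{2.2}$$

Let $G$ be a $C^2$ parametrization of $\mathcal M$ about $x^*=G(y^*)$. Thus $G$ has injective derivative and maps a neighborhood of $y^*$ homeomorphically onto a neighborhood of $x^*$ in $\mathcal M$. With $\psi:=\phi_\tau\circ G$, the *reduced Newton point* of $z=G(y)$ is

$$\mathcal N(z):=G(y+w),\qquad w:=-[\nabla^2\psi(y)]^{-1}\nabla\psi(y).\tag{2.3}$$

We write $a\asymp b$ for nonnegative quantities with $a=O(b)$ and $b=O(a)$.

**Lemma 2.3.** *Let $f$ be $C^2$ near a strong critical point $x^*$. For $z\in\mathcal M$ near $x^*$, the point $\mathcal N(z)\in\mathcal M$ is well defined, and*

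$$e(z)\asymp|z-x^*|^2,\qquad|\mathcal N(z)-x^*|=o(|z-x^*|).\tag{2.4}$$

*If $\nabla^2\psi$ is Lipschitz near $y^*$, then*

$$|\mathcal N(z)-x^*|=O(|z-x^*|^2).\tag{2.5}$$

*Proof.* The function $\psi$ is $C^2$, and $|G(y)-x^*|\asymp|y-y^*|$. Hence (2.2) forces $\nabla\psi(y^*)=0$ and makes $\nabla^2\psi(y^*)$ positive definite. Taylor's theorem now gives the first estimate in (2.4), as well as

$$y+w-y^*=[\nabla^2\psi(y)]^{-1}\left[\nabla^2\psi(y)(y-y^*)-\nabla\psi(y)\right]=o(|y-y^*|).$$

The last term is $O(|y-y^*|^2)$ when $\nabla^2\psi$ is Lipschitz. Applying $G$ yields the remaining claims. □

## 3. Analysis of Accelerated Block Relaxation.

The method of [12] uses the test

$$\phi_\tau(x+d)\le\phi_\tau(x)-|d|^3\tag{3.1}$$

for the solution $d$ of (1.2). The next iterate $x^+$ must pass the two tests

$$\phi_\tau(x^+)\le\phi_\tau(x+d),\qquad\phi_\tau(x^+)\le\phi_\tau(x)-\gamma|x^+-x|^3.\tag{3.2}$$

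**Algorithm 1.** Fix $\mu_{\rm top}>\mu_{\min}>0$, $\eta>1$, $\gamma\in(0,1/2)$, and $x^0$ with $P(x^0)<\infty$. For $k=0,1,2,\dots$, do the following with $x=x^k$.

1. Select $Q'=Q_k$ in accordance with (1.4), and select $\mu\in[\mu_{\min},\mu_{\rm top}]$.
2. Solve (1.2). While (3.1) fails, multiply $\mu$ by $\eta$ and solve again. Call the final values $\mu_k$ and $d^k$ (the *prox-descent step*), and put $z^k:=x^k+d^k$.
3. Let $x^{k+1}$ be any point $x^+$ satisfying (3.2), for instance $z^k$.

### 3.1. A Technical Result.

**Lemma 3.1.** (a) *If $g\in\tau\partial P(p)$, then the solution of (1.2) satisfies*

$$|d|\le|x-p|+|\nabla f(x)+g|/\mu.\tag{3.3}$$

(b) *If $P(x^*)<\infty$ and $\nabla f$ is Lipschitz near $x^*$, then there is $\bar\mu$ such that step 2 stops with $\mu\le\bar\mu$, for every $x$ near $x^*$ and every choice in step 1.*

*Proof.* (a) Let $a$ and $b$ be the vectors $x-p$ and $(\nabla f(x)+g)/\mu$ with their blocks outside $Q'$ set to zero. Monotonicity and (1.3) give $(d+a)^T(d+b)\le0$, that is, $|2d+a+b|\le|a-b|$. Hence $|d|\le|a|+|b|$.

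(b) Let $\nabla f$ have Lipschitz constant $L$ on the closed ball of radius $4\rho\le1$ about $x^*$. Fix $p$ and $g\in\tau\partial P(p)$ with $|p-x^*|\le\rho$. By (3.3), there is $\hat\mu\ge L+1$ such that $|d|\le3\rho$ whenever $|x-x^*|\le\rho$ and $\mu\ge\hat\mu$. For such $x$ and $\mu$, the subgradients (1.3) and the Lipschitz bound give

$$\begin{aligned}\tau P(x)&\ge\tau P(x+d)+\nabla f(x)^Td+\mu|d|^2,\\ f(x)&\ge f(x+d)-\nabla f(x)^Td-L|d|^2.\end{aligned}$$

Their sum implies (3.1), since $\mu-L\ge1\ge|d|$. Take $\bar\mu=\max(\mu_{\rm top},\eta\hat\mu)$. □

### 3.2. Global Convergence.

The next result is [12, Theorem 3.4].

**Theorem 3.2.** *Let $x^*$ be an accumulation point of the iterates near which $\nabla f$ is Lipschitz. Then $x^{k+1}-x^k\to0$ and $x^*$ is critical.*

*Proof.* The values $\phi_\tau(x^k)$ are nonincreasing. By lower semicontinuity they are bounded below by $\phi_\tau(x^*)$, which is therefore finite. Their successive differences tend to zero, so (3.1) and (3.2) give $d^k\to0$ and $x^{k+1}-x^k\to0$.

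Fix $q$ and a subsequence converging to $x^*$. By (1.4), we can shift each of its indices by less than $T$ so that $q\in Q_k$, and this does not change the limit. Along the shifted subsequence, $\mu_kd^k\to0$ by Lemma 3.1(b). Passing to the limit in (1.3) gives $g^*_{[q]}\in\tau\partial P_q(x^*_{[q]})$. □

### 3.3. Identification.

Step 3 must not undo the work of step 2. For this reason, [12] requires $x^{k+1}$ to lie on the same manifold as $z^k$, and uses this requirement block by block. We write it as follows.

**(A1)** When $z^k$ and $x^{k+1}$ are near $x^*$, the inclusion $z^k_{[q]}\in\mathcal M_q$ implies $x^{k+1}_{[q]}\in\mathcal M_q$.

Parts (a) and (c) of the next result give Theorems 3.5 and 3.6 of [12].

**Theorem 3.3.** *Let $x^*$ be nondegenerate, let $\nabla f$ be Lipschitz near $x^*$, and let each $P_q$ be partly smooth at $x^*_{[q]}$ relative to $\mathcal M_q$. There are $\delta,\bar\delta>0$ with the following properties.*

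(a) *If $|x-x^*|<\delta$, every prox-descent step from $x$ satisfies $(x+d)_{[q]}\in\mathcal M_q$ for all $q\in Q'$. In particular, $x+d\in\mathcal M$ if $Q'$ contains every $q$ with $x_{[q]}\notin\mathcal M_q$.*

(b) *Under* (A1), *if $x^k,\dots,x^{k+T}$ are at distance less than $\delta$ from $x^*$, then $x^{k+T}\in\mathcal M$.*

(c) *Under* (A1), *if $|x^0-x^*|<\bar\delta$ and $\phi_\tau(x^0)\le\phi_\tau(x^*)+\bar\delta$, then $x^T\in\mathcal M$ or $\phi_\tau(x^T)<\phi_\tau(x^*)$. In the latter case, $x^*$ is not an accumulation point.*

*Proof.* (a) Let $L$ be a local Lipschitz constant for $\nabla f$. Taking $(p,g)=(x^*,g^*)$ in (3.3) gives

$$|d|\le(1+L/\mu_{\min})\,|x-x^*|.\tag{3.4}$$

Since $\mu\le\bar\mu$, the point and the subgradient in (1.3) are within $O(|x-x^*|)$ of $x^*_{[q]}$ and $g^*_{[q]}$, respectively. Apply Lemma 2.2 to $h=\tau P_q$.

(b) By (3.4), we may take $\delta$ small enough that (A1) applies. Each block $q$ is relaxed in one of these $T$ iterations, and lands on $\mathcal M_q$ by (a). It then stays there: step 3 preserves membership by (A1), while step 2 either leaves the block unchanged or places it on $\mathcal M_q$ again.

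(c) Choose $\bar\delta$ with $\bar\delta+T(\bar\delta/\gamma)^{1/3}<\delta$. If $\phi_\tau(x^T)\ge\phi_\tau(x^*)$, then (3.2) gives $\gamma|x^{k+1}-x^k|^3\le\bar\delta$ for $k<T$, so (b) applies. The last assertion holds because $\phi_\tau$ is lower semicontinuous and $\phi_\tau(x^k)$ is nonincreasing. □

### 3.4. Reduced-Newton Acceleration.

The accelerated method carries out step 3 as follows. It selects a manifold $\mathcal M^k$ relative to which $P$ is partly smooth at $z^k$, together with a parametrization $G^k$, and forms the corresponding reduced Newton point of $z^k$. This point becomes $x^{k+1}$ if it exists, lies on $\mathcal M^k$, and satisfies (3.2). Otherwise $x^{k+1}=z^k$. We adopt the convention made at the start of the proof of [12, Theorem 3.7].

**(A2)** When $z^k\in\mathcal M$ is near $x^*$, the method uses $\mathcal M^k=\mathcal M$ and a fixed parametrization $G^k=G$.

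**Theorem 3.4.** *Let $f$ be $C^2$ near $x^*$, let each $P_q$ be partly smooth at $x^*_{[q]}$ relative to $\mathcal M_q$, and let $x^*$ be a strong critical point. Suppose that the iterates of the accelerated method, with conventions* (A1) *and* (A2), *converge to $x^*$, or merely accumulate there.*

*Then $x^k\in\mathcal M$ for all large $k$, and $x^k\to x^*$ Q-superlinearly. The convergence is Q-quadratic whenever Newton's method satisfies (2.5), and in particular when $\nabla^2\psi$ is Lipschitz near $y^*$.*

*Proof.* Consider one iteration from a point $x\in\mathcal M$ near $x^*$. The estimates below hold as $x\to x^*$, uniformly over the choices in step 1.

By Theorem 3.3(a) and (3.4), the point $z=x+d$ lies on $\mathcal M$ and satisfies $|z-x^*|=O(|x-x^*|)$. By (A2), the trial point is $x^+=\mathcal N(z)\in\mathcal M$, and (2.4) gives

$$|x^+-x^*|=o(|z-x^*|)=o(|x-x^*|).\tag{3.5}$$

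In particular, $|x^+-x|=O(|x-x^*|)$. All three points $x$, $z$, $x^+$ lie on $\mathcal M$, where $e\asymp|\cdot-x^*|^2$. Therefore

$$e(x^+)=o(e(z)),\qquad e(x^+)+\gamma|x^+-x|^3=o(e(x)).$$

Since $e(z)$ and $e(x)$ are nonnegative, both tests (3.2) hold when $x$ is close enough to $x^*$. Hence there is $r>0$ such that

$$x^k\in\mathcal M,\ \ |x^k-x^*|<r\quad\Longrightarrow\quad x^{k+1}=\mathcal N(z^k)\in\mathcal M,\ \ |x^{k+1}-x^*|\le\tfrac12|x^k-x^*|.$$

Now $x^{k+1}-x^k\to0$, trivially if the iterates converge and by Theorem 3.2 otherwise. Thus some $T+1$ consecutive iterates are at distance less than $\min(r,\delta)$ from $x^*$. The last of them lies on $\mathcal M$ by Theorem 3.3(b). By induction, the implication above applies to it and to all later iterates.

Consequently $x^k\to x^*$ along $\mathcal M$, and (3.5) is the superlinear rate. Under (2.5), it improves to $|x^+-x^*|=O(|z-x^*|^2)=O(|x-x^*|^2)$. □

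## 4. Examples.

### 4.1. The Rate for $C^2$ Data.

Take $n=1$, $P\equiv0$, $\mathcal M=\mathbf R$, $G(y)=y$, and

$$f(x)=\tfrac12x^2+\tfrac25|x|^{5/2}.$$

Then $f$ is $C^2$ and $x^*=0$ is a strong critical point. Begin each iteration with $\mu=2$. For small $x>0$, the first trial step decreases $f$ by $\frac38x^2+o(x^2)$ and so passes (3.1). We obtain

$$z=\frac{x-x^{3/2}}2>0,\qquad\mathcal N(z)=\frac{z^{3/2}}{2+3z^{1/2}}>0.$$

The Newton point is accepted, by the proof of Theorem 3.4. For small $x^0>0$ we therefore have $x^k\to0$ and $x^{k+1}/(x^k)^{3/2}\to2^{-5/2}$. All the stated hypotheses of [12, Theorem 3.7] hold, but the order of convergence is $3/2$.

### 4.2. The Two Conventions.

Suppose the domain of each $P_q$ is partitioned into fixed manifolds, one of which is $\mathcal M_q$, and that $\mathcal M^k$ is the product of the pieces containing the blocks of $z^k$. Then (A1) is automatic, and (A2) holds if each product is given a fixed parametrization. This covers the $\ell_1$, group-$\ell_2$, and group-$\ell_\infty$ implementations in [12, Section 4].

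More generally, under the hypotheses of Theorem 3.3, (A1) holds whenever $z^k$ and $x^{k+1}$ are joined, close to $x^*$, by an arc at every point of which $P$ is partly smooth relative to $\mathcal M^k$. To see this, put

$$\theta(x):=\operatorname{dist}\big(g^*_{[q]},\ \tau\partial P_q(x_{[q]})\big).$$

Near $x^*$, Lemma 2.2 gives $\theta(x)\ge\epsilon$ if $x_{[q]}\notin\mathcal M_q$, while Definition 2.1(iv) gives $\theta(x)\le\epsilon/2$ if $x_{[q]}\in\mathcal M_q$. Along the arc, $\theta$ is finite by (ii), upper semicontinuous by (iv), and lower semicontinuous because $\partial P_q$ has closed graph. It is therefore continuous and cannot cross the gap.

Some such reading of "the same manifold" is necessary. Let $f\equiv0$, $P(x)=|x_1|+|x_2|$, and $\tau=\mu=1$, so that $\mathcal M=\{0\}$. From $(t,t)$ with $t>0$ small, relaxing the first coordinate gives $z=(0,t)$. The function $P$ is partly smooth at $z$ relative to any smooth curve that follows the axis near $z$. Such a curve can be bent to pass through $(t/4,t/4)$, a point that satisfies (3.2). Alternating the two coordinates in this way gives iterates of Algorithm 1 that converge to $0$ without reaching $\mathcal M$.

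The parametrizations cannot be left arbitrary either. Let $f(x)=x^2/2$, $P\equiv0$, $\mu=2$, and $0<x^0\le1$, so that $z^k=x^k/2$. Parametrize $\mathbf R$ near $z^k$ by

$$G^k(y)=z^k+y+\frac{y^2}{2z^k}.$$

The Newton step from $y=0$ is $-z^k/2$. It leads to the point $5z^k/8$, which satisfies (3.2). Hence $x^{k+1}=5x^k/16$, and the rate is only linear.
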